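\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ep}{\varepsilon}
\newcommand{\e}{\mathbf{e}}
\allowdisplaybreaks

\begin{document}
\title{Prescribed-Time Synchronization of Partially Coupled Lipschitz Networks: A Zero Forcing Criterion and a Sharp Gain Law for Chain Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether linear coupling can synchronize a multiweighted and directed complex network (MWDCN) in prescribed time (PT) when some state coordinates are not coupled at all. The nodes are uncertain, time-varying and globally Lipschitz. No observer or delay is used. Only the coupling strengths are designed, and they may depend on time, node and coordinate, and may change sign. Suppose that there are at least three nodes and that each coupled coordinate has a strongly connected digraph. We prove that all node dynamics with a given undirected interaction graph can be PT synchronized if and only if the coupled coordinates form a zero forcing set of that graph. Synchronization is global, the inputs vanish at the prescribed time $T$, and only signs and bounds of the node dynamics need to be known. In particular, one coordinate suffices for chain nodes of any dimension $n\ge2$. For such nodes we determine how fast the improper integral of the coupling strength must diverge if one design is to serve the whole uncertainty class: order $\ln^n\frac{1}{T-t}$ is attainable, and no smaller order is. Corresponding results are obtained for pinning control.
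\end{abstract}

\section{Introduction}
In a complex network, identical systems exchange information along weighted arcs, and they are synchronized when their states agree. If several kinds of links are present, the network is called multiweighted. Asymptotic synchronization of directed networks of this kind was studied in \cite{Liu,Wu}.

Many tasks have a deadline. In PT control, the user fixes the settling time $T$, and a time-varying gain enforces it for all initial states \cite{Song}. Xu and Liu \cite{XL} explained such designs by the divergence of the improper integral of the gain over $[0,T)$, and applied this principle to MWDCNs. Their coupling is linear and memoryless, so only its strength has to be designed. However, their Assumption 2 requires a strongly connected graph in \emph{every} dimension of the state. Each coordinate must therefore be measured, transmitted and actuated.

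When only outputs are available, PT designs add memory to the controller. Holloway and Krstic \cite{HK} and Krishnamurthy {\it et al.} \cite{KKK} used observers, and Zhang and Fridman \cite{ZF} used artificial delays. Asymptotic stabilization of a known linear plant by a memoryless time-varying output gain is Brockett's problem \cite{Br}, and oscillating or switched gains are known to help there \cite{Leo,MA,AAW}. Limits on PT gains were recently examined in \cite{Aal}.

These works leave two questions open for nonlinear networks. Which coordinates really have to be coupled? And what replaces mere divergence of the integral when some are not? We answer them for globally Lipschitz nodes, allowing each node its own strength, of either sign, in each coupled dimension. The contributions are as follows.

1. For strongly connected digraphs with at least three nodes, all node dynamics with a given undirected interaction graph can be PT synchronized exactly when the coupled coordinates form a zero forcing set (Theorem \ref{t1}). If they do not, some such dynamics defeats every protocol that measures only these coordinates. In this structural sense, observers, delays and nonlinear protocols add nothing.

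2. If some coordinate is uncoupled and the coupled ones share a digraph, the exact condition on that digraph is found. For chain nodes coupled at one end, it is found for each sign pattern (Theorem \ref{t2}).

3. For the class of uncertain time-varying chain nodes of dimension $n\ge2$, the least possible order of growth of the integral of the strength is $\ln^n\frac1{T-t}$ (Theorem \ref{t3}). The lower bound holds on every network. Thus a strength of size $O(1/(T-t))$ never serves this class, although its integral may diverge.

Zero forcing comes from \cite{BG,AIM}. It characterizes strong structural controllability of linear systems \cite{MZC,Jia}, and the necessity part of Theorem \ref{t1} is the standard argument of that theory. What is new is its sufficiency for global nonlinear synchronization by memoryless linear coupling, together with Theorems \ref{t2} and \ref{t3}. Repeating a contraction on shrinking intervals is a classical device, surveyed in \cite{Mar}.

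Section \ref{pre} contains definitions and lemmas. Section \ref{main} proves the theorems and treats pinning control. Section \ref{ex} gives examples, and Section \ref{con} concludes.

\section{Preliminaries}\label{pre}
A \emph{coupling matrix} $M\in\R^{N\times N}$ has nonnegative off-diagonal entries and zero row sums. Its digraph has an arc $j\to i$ when $M_{ij}>0$. Node $j$ is an \emph{ancestor} of $i$ if $j=i$ or a path leads from $j$ to $i$. A \emph{root} is an ancestor of all nodes. If a root exists, $M$ has rank $N-1$ \cite{RB}. We write $\e_a$ for unit vectors and $E_{ab}=\e_a\e_b^\top$. The norm $\|\cdot\|$ is Euclidean. Positive constants $c,C$ may change from line to line.

An \emph{interaction graph} $\mathscr H$ is an undirected graph on the coordinates $\{1,\dots,n\}$ of one node, with each edge labelled \emph{firm} or \emph{weak}. A \emph{sign pattern} $\sigma$ assigns two signs $\sigma_{ab},\sigma_{ba}\in\{\pm1\}$ to each firm edge $\{a,b\}$.

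\begin{definition}\label{d1}
For $H>1$, let $\mathcal J$ be the set of $J\in\R^{n\times n}$ such that
\begin{itemize}
\item $|J_{ab}|\le H$ for all $a,b$;
\item $J_{ab}=0$ if $a\ne b$ and $\{a,b\}$ is not an edge;
\item $\sigma_{ab}J_{ab}\ge1/H$ if $\{a,b\}$ is a firm edge.
\end{itemize}
The class $\mathcal F(\sigma,H)$ consists of all $f(t,x)$, measurable in $t$ and with $f(\cdot,0)$ locally bounded, such that every difference quotient of $f^a$ with respect to $x^b$ obeys the constraints on $J_{ab}$.
\end{definition}

Weak edges impose only a Lipschitz bound. Changing one coordinate at a time shows that
\begin{align}\label{mv}
f(t,x)-f(t,\tilde x)=J(x-\tilde x),\qquad J=J(t,x,\tilde x)\in\mathcal J,
\end{align}
with $J$ measurable.

\begin{definition}(\cite{AIM,Jia})
Color a nonempty set $S$ of coordinates black and the others white. A black vertex $a$ may \emph{force} $j$ to become black if $j$ is its only white neighbor and $\{a,j\}$ is firm. The set $S$ is \emph{zero forcing} if some sequence of forces makes all vertices black.
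\end{definition}

We speak of \emph{chain nodes} when $n\ge2$, $\mathscr H$ is the path $1-2-\cdots-n$ with firm edges, and $S=\{1\}$. This $S$ is zero forcing.

\begin{lemma}\label{l1}
Let $g_1,\dots,g_\ell$ be matrices with $\ell\le R$ and $\|g_j\cdots g_i\|\le R$ for all $i\le j$. If each $g_i$ is changed by at most $\ep\le R^{-2}$, then each such product changes by at most $2R^3\ep$.
\end{lemma}
\begin{IEEEproof}
Expanding the product bounds the change by $R((1+R\ep)^\ell-1)\le2R^3\ep$.
\end{IEEEproof}

\begin{lemma}\label{l2}
Let $a,b\ge0$ be locally absolutely continuous on $[t_0,T)$, with $a(t_0)=0<b(t_0)$. Suppose that $\dot a\le C(a+b)$ and $\dot b\ge-C(a+b)$ until $b$ first vanishes. If $T-t_0\le1/(2C)$, then $b\ge e^{-1}b(t_0)$ on $[t_0,T)$.
\end{lemma}
\begin{IEEEproof}
The ratio $\varrho=a/b$ satisfies $\dot\varrho\le C(1+\varrho)^2$. Hence $\varrho\le1$, and so $\dot b\ge-2Cb$.
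\end{IEEEproof}

The next lemma is the core of the design. Consider $\dot y=J(t)y$, where $J(t)\in\mathcal J$ is measurable and unknown. A \emph{word} is a finite sequence of letters of two kinds. A \emph{pause} lets the equation run for a chosen time. A \emph{kick} instantly multiplies one coordinate in $S$ by $2$, $1/2$ or $-1$.

We say that a word \emph{$(\ep,q,k)$-realizes} a set of matrices if:
\begin{itemize}
\item it has at most $q\ln^k(1/\ep)$ letters, and its pauses last at most $\ep$ in total;
\item for every $J(\cdot)$, the transition matrix from any point of the word to any later point has norm at most $\ep^{-q}$;
\item for every $J(\cdot)$, the transition matrix of the whole word is within $\ep$ of some member of the set.
\end{itemize}

\begin{lemma}\label{l3}
Let $S$ be zero forcing and $p=n-|S|+1$. There is $q$ such that, for all small $\ep$, some word $(\ep,q,p)$-realizes $\{0\}$. Kicks by $-1$ are not needed if every force $a\to j$ with $a\in S$ in the forcing sequence has $\sigma_{aj}\sigma_{ja}=-1$.
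\end{lemma}
\begin{IEEEproof}
Let $P$ be the projector onto the coordinates that are white after $k$ forces. We prove by induction on $k$ that there are $q$ and $\Lambda\ge2$ for which, for all small $\ep$, the following sets can be $(\ep,q,k+1)$-realized.
\begin{itemize}
\item[(E)] \emph{Erasure:} $\{P\}$.
\item[(A)] \emph{Amplification:} $\{P_a+\rho\chi E_{aa}:\Lambda^{-1}\le\chi\le\Lambda\}$, for each black $a$ and each $\rho$ with $\Lambda\le|\rho|\le1/\ep$. Here $P_a$ is a fixed coordinate projector with $P_a\e_a=0$ and $P_aP=P$.
\end{itemize}
For $k=0$, (E) is obtained by repeatedly halving the coordinates in $S$. For (A), take $P_a=I-E_{aa}$ and $\Lambda=2$, double coordinate $a$ repeatedly, and change its sign if $\rho<0$.

Let the next force be $a\to j$. Put $P'=P-E_{jj}$ and $\Lambda'=H^2\Lambda$. Given $\theta\in[1/\Lambda',1/\ep]$, set
\begin{align*}
\delta=\ep^3,\qquad \rho=-\sigma_{aj}\sigma_{ja}\theta/\delta^2 .
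\end{align*}
A \emph{cycle} consists of (E), a pause $\delta$, (A) for $(a,\rho)$, a pause $\delta$, and (E). Let $\Psi_1,\Psi_2$ be the transition matrices of the two pauses. Since $j$ is the only white neighbor of $a$,
\begin{align*}
\e_a^\top\Psi_1P=\delta J'\e_j^\top+O(\delta^2),\qquad P\Psi_2\e_a=\delta J''\e_j+O(\delta^2),
\end{align*}
where $J'$ and $J''$ are time averages of $J_{aj}$ and $J_{ja}$. Therefore, uniformly in $J(\cdot)$,
\begin{align}\label{cyc}
P\Psi_2(P_a+\rho\chi E_{aa})\Psi_1P=P'+(1-\theta\chi')E_{jj}+O((1+\theta)\delta),
\end{align}
with $\chi'=\chi|J'J''|\in[1/\Lambda',\Lambda']$. The remainder is $O(\ep^2)$. Realize the three inner operations with accuracy $\ep^{26}$, and apply Lemma \ref{l1} with $R=\ep^{-8}$. For a larger $q$, the cycle then $(\ep,q,k+1)$-realizes
\begin{align*}
\{P'+(1-\theta\chi')E_{jj}:\ 1/\Lambda'\le\chi'\le\Lambda'\}.
\end{align*}

If $\theta=1/\Lambda'$, the factor $1-\theta\chi'$ lies in $[0,1-(\Lambda')^{-2}]$. By Lemma \ref{l1}, $O(\ln(1/\ep))$ such cycles of accuracy $\ep^2$ give (E) for $P'$, with $O(\ln^{k+2}(1/\ep))$ letters.

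If $\theta\ge2\Lambda'$, the factor equals $-\theta\chi''$ with $1/(2\Lambda')\le\chi''\le\Lambda'$. To amplify coordinate $j$ by a given $\rho<0$, use one cycle with $\theta=-\rho$. For $\rho>0$, use two cycles with $\theta=\sqrt\rho$ and accuracy $\ep^8$. This gives (A) for $j$, with $P_j=P'$ and with $4(\Lambda')^2$ in place of $\Lambda$. The earlier amplifications remain available, so the induction is complete.

After $n-|S|$ forces, $P=0$. Finally, kicks by $-1$ occur only when (A) is called with $a\in S$ and $\rho<0$, that is, with $\sigma_{aj}\sigma_{ja}=1$.
\end{IEEEproof}

We also need to produce kicks through a given digraph. Fix a node $r$. A zero-row-sum matrix acting on $x\in\R^N$ induces a linear map on the differences $(x_i-x_r)_{i\ne r}$. Let $L_l$ be the map induced by $E_{ll}M$.

\begin{lemma}\label{l4}
Let $M$ be a coupling matrix with root $r$, and let $i\ne r$. Multiplication of the $i$-th difference alone by $2$ or $1/2$ is a finite product of matrices $e^{sL_l}$, $s\in\R$. So is the simultaneous sign change of the $i$-th and $j$-th differences, if $j\notin\{i,r\}$ is in the strongly connected component of $i$.
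\end{lemma}
\begin{IEEEproof}
Let $m_l$ be the $l$-th row of $M$, and let $\mathfrak g$ be the Lie algebra generated by the matrices $\e_lm_l$. We claim that $\e_im_l\in\mathfrak g$ for every ancestor $l$ of $i$.

Suppose $X=\e_im_j\in\mathfrak g$ and $l\to j$ is an arc. We may assume $m_l\ne0$. Then $\Pi=\e_lm_l/M_{ll}$ is a projector in $\mathfrak g$, and $\mathfrak g$ contains
\begin{align*}
\tfrac12\big([\Pi,[\Pi,X]]-[\Pi,X]\big)=(I-\Pi)X\Pi=\frac{M_{jl}}{M_{ll}}\Big(\e_im_l-\frac{M_{li}}{M_{ll}}\e_lm_l\Big).
\end{align*}
The claim follows by induction along paths.

The ancestors of $i$ receive no arcs from other nodes, and their subgraph has root $r$. By the rank property, their rows span all zero-sum rows supported on them. Thus $\e_i(\e_j-\e_r)^\top\in\mathfrak g$ for every ancestor $j\ne r$ of $i$, and this matrix induces $E_{ij}$ on the differences.

The required maps are $\exp(\pm(\ln2)E_{ii})$ and $\exp(\pi(E_{ij}-E_{ji}))$. It remains to recall that the group generated by one-parameter matrix groups contains the exponential of every element of the Lie algebra that they generate \cite{JS}.
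\end{IEEEproof}

\section{PT synchronization and control for partially coupled MWDCNs}\label{main}
\subsection{PT synchronization without control}
With diagonal inner coupling matrices, the weights of an MWDCN combine into one sum matrix for each dimension \cite{XL}. We start from this form, but couple only the dimensions in $S$:
\begin{align}\label{net}
\dot x_i^d=f^d(t,x_i)+u_i^d,\qquad
u_i^d=\begin{cases}\eta_i^d(t)\sum_{j=1}^NM^{[d]}_{ij}x_j^d,&d\in S,\\ 0,&d\notin S.\end{cases}
\end{align}
Here $N\ge2$, and $M^{[d]}$ is a coupling matrix with digraph $\mathscr G^d$. A \emph{schedule} is a choice of real measurable strengths $\eta_i^d$ that are locally bounded on $[0,T)$. Put $|\eta|=\max_{i,d}|\eta_i^d|$. The diagonal model of \cite{XL} has $S=\{1,\dots,n\}$ and a common strength proportional to $(T-t)^{-\ell}$.

Solutions of (\ref{net}) exist uniquely, forward and backward, on $[0,T)$. Hence the state may be prescribed at any $t_0<T$.

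\begin{definition}
A set of node dynamics is \emph{PT synchronizable} if for every $T>0$ there is one schedule such that $x_i(t)-x_j(t)\to0$ as $t\to T^-$, for all $i,j$, all initial states and all $f$ in the set.
\end{definition}

\begin{assumption}\label{a1}
There is a node $r$ such that, for every $d\in S$:
\begin{itemize}
\item[(N1)] $r$ is a root of $\mathscr G^d$;
\item[(N2)] the strongly connected component in $\mathscr G^d$ of each $i\ne r$ contains a node other than $i$ and $r$.
\end{itemize}
\end{assumption}

This holds if $N\ge3$ and all $\mathscr G^d$ are strongly connected. The digraphs need not coincide. We write $y_i=x_i-x_r$ and $y=(y_i)_{i\ne r}$.

\begin{theorem}\label{t1}
Under Assumption \ref{a1}, the following are equivalent for the network (\ref{net}).
\begin{itemize}
\item[(a)] $S$ is a zero forcing set of $\mathscr H$.
\item[(b)] For every $\sigma$ and $H$, the class $\mathcal F(\sigma,H)$ is PT synchronizable.
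\item[(c)] Each single map $f(x)=Ax$ that belongs to one of these classes is PT synchronizable.
\end{itemize}
In (b), the schedule can be chosen piecewise constant and such that
\begin{align}
&\int_0^t|\eta(s)|\,ds\le C\Big(\ln\frac{2T}{T-t}\Big)^{n-|S|+1},\qquad |\eta(t)|\le\frac{C}{(T-t)^{q}},\label{up}\\
&\|y(t)\|+\|u(t)\|\le C(T-t)\|y(0)\|,\label{dec}
\end{align}
where $C$ and $q$ do not depend on $f\in\mathcal F(\sigma,H)$ or on the initial state.
\end{theorem}
\begin{IEEEproof}
(a)$\Rightarrow$(b). By (\ref{mv}), $\dot y_i=J_i(t)y_i+u_i-u_r$ with $J_i(t)\in\mathcal J$, and $u$ is linear in $y$. It suffices to treat this linear system uniformly over all measurable $J_i$. Let $p=n-|S|+1$.

\emph{Step 1: one contraction.} Apply the word of Lemma \ref{l3} to each $y_i$ in turn. Whenever $y_i^d$ changes sign, let a partner $y_j^d$ supplied by (N2) change sign too. Outside its own turn, each $y_i$ undergoes only isometries and short pauses. The resulting transition matrix therefore has norm $O(\ep)$, and all intermediate ones are bounded by a power of $1/\ep$.

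By Lemma \ref{l4}, each of the finitely many kinds of kicks is a fixed product of matrices $e^{sL_l}$ acting in one dimension $d$. Replace each factor by a pulse: set $\eta_l^d=s/\ep'$ for a time $\ep'$, with all other strengths zero. A pulse adds $O(1)$ to $\int|\eta|$, has bounded transition matrices, and reproduces its factor up to $O(\ep')$.

Take for $\ep'$ a high power of $\ep$, apply Lemma \ref{l1}, and rescale $\ep$ by a constant. We obtain an integer $q$ and, for every small $\ep$, a block of strengths of duration at most $\ep$ with
\begin{align*}
|\eta|\le\ep^{-q},\qquad \int|\eta|\le q\ln^p(1/\ep).
\end{align*}
During the block, $\|y\|$ is at most $\ep^{-q}$ times its starting value. At the end, it is at most $\ep$ times that value.

\emph{Step 2: iteration.} Let $\nu=4q+4$, take $\ep_0$ small, and put $\ep_{m+1}=\ep_m^2$ and $t_m=T-2\nu\ep_m$. Starting at $t_m$, run the block for $\ep_m$ exactly $\nu$ times. These blocks end before $t_{m+1}$. At all other times, set $\eta=0$. These idle periods together enlarge $\|y\|$ by at most $e^{CT}$.

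For $m\ge1$ we get $\|y(t_m)\|\le C\ep_{m-1}^{\nu}\|y(0)\|=C\ep_m^{2q+2}\|y(0)\|$. Hence $\|y\|+\|u\|\le C\ep_m^2\|y(0)\|$ on $[t_m,t_{m+1}]$. On this interval, $2\nu\ep_m^2\le T-t\le2\nu\ep_m$. This gives (\ref{dec}) and the pointwise bound on $\eta$. The numbers $\ln^p(1/\ep_m)$ form an increasing geometric sequence, which gives the integral bound.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose that forcing stops with a nonempty white set $F$. Each black vertex has no white neighbor, or a single one joined by a weak edge, or at least two. So there is a matrix $A$, with off-diagonal entries supported on edges and nonzero on firm edges, such that $\sum_{b\in F}A_{ab}=0$ for all black $a$. For $a\in F$, choose $A_{aa}$ to make the same sum zero. Then $A\mathbf 1_F=0$, and $\mathbf 1_F$ vanishes on $S$. For arbitrary numbers $c_i$, the state $x_i=c_i\mathbf 1_F$ is an equilibrium under every schedule.
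\end{IEEEproof}

\begin{remark}
In the last construction, adding $\mathbf 1_F$ to the state of one node changes no coupled coordinate at any time. So if (a) fails, no protocol that measures only these coordinates can synchronize that $f$ globally.
\end{remark}

\begin{remark}
If some coordinate is uncoupled, negative strengths must occur arbitrarily close to $T$, for every $f$ in these classes. Indeed, let $a$ and $b$ be the largest spreads $\max_ix_i^d-\min_ix_i^d$ over $d\in S$ and over $d\notin S$, respectively. Coupling with nonnegative strengths does not increase a spread, so Lemma \ref{l2} would apply.
\end{remark}

Next, we determine what is required of the digraph.

\begin{theorem}\label{t2}
(i) If $S\ne\{1,\dots,n\}$ and all $\mathscr G^d$ coincide, then statement (c) of Theorem \ref{t1} implies Assumption \ref{a1}.

(ii) For chain nodes and given $\sigma,H$, the class $\mathcal F(\sigma,H)$ is PT synchronizable if and only if $\mathscr G^1$ has a root $r$, and either $\sigma_{12}\sigma_{21}=-1$ or (N2) holds. In that case (\ref{up}) and (\ref{dec}) can be achieved. Otherwise no single member of the class is PT synchronizable.
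\end{theorem}
\begin{IEEEproof}
The proof of Theorem \ref{t1} uses (N2) only for kicks by $-1$. Together with the last statement of Lemma \ref{l3}, this gives sufficiency in (ii).

If there is no root, two disjoint groups of nodes receive no arcs from outside. Start each group synchronized, at two different states. Their difference solves $\dot z=J(t)z$ and cannot tend to zero at $T$.

Now let $r$ be a root for which (N2) fails. Some $i\ne r$ has the component $\{i\}$ or $\{i,r\}$. At time $t_0$, give all ancestors of $i$ other than $i$ the same state. They remain synchronized, and $z=x_i-x_r$ satisfies
\begin{align*}
\dot z=\big(J(t)+\mathrm{diag}(k^1(t),\dots,k^n(t))\big)z,\qquad k^d=0\ \text{ for }d\notin S.
\end{align*}

For (i), take $f(x)=Ax$ with $A$ the adjacency matrix of $\mathscr H$, and $z(t_0)=\e_d$ with $d\notin S$. Then $z$ stays nonnegative, and $z^d\ge1$.

For (ii), let $\sigma_{12}\sigma_{21}=1$ and $z(t_0)=\e_2$, with $t_0$ close to $T$. As long as $z^2>0$, we have $\sigma_{12}z^1\ge0$, and hence $J_{21}z^1\ge0$. Lemma \ref{l2}, with $a=\|(z^3,\dots,z^n)\|$ and $b=|z^2|$, shows that $z^2$ stays away from zero.
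\end{IEEEproof}

\subsection{The divergence rate of the improper integral}
For chain nodes, the exponent in (\ref{up}) is $n$. The next theorem shows that no schedule can lower it.

\begin{theorem}\label{t3}
Consider chain nodes of dimension $n\ge2$ on any network (\ref{net}), with any $\sigma$ and any $H>1$. If one schedule synchronizes at time $T$ all time-varying linear nodes $f(t,x)=J(t)x$ in $\mathcal F(\sigma,H)$, from all initial states, then
\begin{align}\label{low}
\limsup_{t\to T^-}\ \Big(\ln\frac1{T-t}\Big)^{-n}\int_0^t|\eta(s)|\,ds>0 .
\end{align}
\end{theorem}

The idea is that, within a time $\delta$, coordinate $d+1$ can be reliably reduced by a large constant factor only if coordinate $d$ is reduced by a power of $\delta$. Each link of the chain thus costs a factor $\ln(1/\delta)$.

We measure reduction by a time-dependent version of the extremal norm of Rota and Strang \cite{RS}. We also use John's theorem \cite{John}: every symmetric convex body in $\R^D$ lies between a centered ellipsoid $\mathcal E$ and $\sqrt D\,\mathcal E$.

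\begin{IEEEproof}
Fix any node $r$ and order the errors by dimension, $y=(y^1,\dots,y^n)$ with $y^d\in\R^{N-1}$. Let $D=n(N-1)$. Then
\begin{align}\label{lin}
\dot y=\big(J(t)\otimes I+E_{11}\otimes U(t)\big)y,\qquad \|U(t)\|\le C|\eta(t)|.
\end{align}
We omit the factor $\otimes I$ and denote the transition matrix by $\Phi_J(t,s)$. Let $\bar J$ have zero diagonal and the entries $\sigma_{ab}$ on the edges. Put $\kappa(t)=1+\int_0^t|\eta|$, and suppose, contrary to (\ref{low}), that
\begin{align}\label{small}
\kappa(t)=o\Big(\ln^n\frac1{T-t}\Big).
\end{align}

\emph{Step 1: a family of norms.} The measurable maps $J:[0,T]\to\mathcal J$ form a complete space in the $L^1$ metric. It is covered by the closed sets $\{J:\sup_{t<T}\|\Phi_J(t,0)\|\le m\}$, $m\in\mathbb N$. By Baire's theorem, one of them contains a ball. If $t_0$ is close enough to $T$, changing the center of this ball arbitrarily on $[t_0,T]$ keeps it in the ball. For each such $t_0$, the matrices $\Phi_J(t,t_0)$ are therefore bounded uniformly in $J$ and $t\ge t_0$. Define
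\begin{align*}
\K(t)=\overline{\mathrm{conv}}\{\Phi_J(t,t_0)y:\ \|y\|\le1,\ J(\cdot)\in\mathcal J\}.
\end{align*}
This is a symmetric convex body that depends continuously on $t$. Let $\|\cdot\|_t$ denote the norm with this unit ball, and also its operator norm. By construction,
\begin{align}\label{inv}
\Phi_J(t,s)\K(s)\subset\K(t),\qquad t_0\le s\le t<T .
\end{align}
Let $X_d(t)$ be the projection of $\K(t)$ on $y^d$. Along the solutions that define $\K$, the derivative $\dot y^n$ is uniformly bounded and $y^n\to0$. Hence
\begin{align}\label{rad}
\max\{\|z\|:z\in X_n(t)\}\le C(T-t).
\end{align}

\emph{Step 2: an integral estimate.} We show that, if $t_0$ is close enough to $T$,
\begin{align}\label{key}
\int_{t_0}^t\sum_{|a-b|\le1}\|E_{ab}\|_\tau\,d\tau\le C\kappa(t).
\end{align}
Let $\bar\Phi(t)=\Phi_{\bar J}(t,t_0)$, $\hat\K=\bar\Phi^{-1}\K$ and $\hat E_{ab}=\bar\Phi^{-1}E_{ab}\bar\Phi$. By (\ref{inv}), $\hat\K(t)$ increases with $t$. It starts as the unit ball and lies in the ball of radius $e^{C\kappa(t)}$. For $J=\bar J+\sum\xi_{ab}E_{ab}\in\mathcal J$, we have $|\xi_{ab}|\le H$, and $\hat y=\bar\Phi^{-1}y$ solves
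\begin{align}\label{hat}
\dot{\hat y}=\sum\xi_{ab}(\tau)\hat E_{ab}(\tau)\hat y .
\end{align}

Put $\Sigma(t)=\int_{\hat\K(t)}zz^\top dz$. Given $s$, use linear coordinates in which $\Sigma(s)=I$. By John's theorem, $\hat\K(s)$ then lies between two centered balls whose radii have a ratio bounded in terms of $D$. For a small constant $\beta$, define $s'$ by
\begin{align*}
\int_s^{s'}\sum_{|a-b|\le1}\|\hat E_{ab}\|_F\,d\tau=\beta,
\end{align*}
where $\|\cdot\|_F$ is the Frobenius norm. On $[s,s']$, all transition matrices of (\ref{hat}) have norm at most $2$. So $\hat\K(s)\subset\hat\K(\tau)\subset C\hat\K(s)$ there, and the interval contributes at most $C$ to (\ref{key}). The same is true of a last, incomplete interval.

Since $\mathrm{tr}\,\hat E_{ab}^2\ge0$, the symmetric part of $\hat E_{ab}$ has Frobenius norm at least $\|\hat E_{ab}\|_F/\sqrt2$. Averaging over the unit sphere gives a pair $(a,b)$ and a unit vector $z$ with $\int_s^{s'}|z^\top\hat E_{ab}z|\,d\tau\ge c\beta$. Choose
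\begin{align*}
\xi_{ab}=(1-1/H)\,\mathrm{sign}(z^\top\hat E_{ab}z),
\end{align*}
and let the other $\xi$'s vanish. This keeps $J$ in $\mathcal J$. The transition matrix $G$ of (\ref{hat}) over $[s,s']$ satisfies
\begin{align*}
\|G\|\ge z^\top Gz\ge1+c\beta-\beta^2,\qquad \det G\ge e^{-N(T-t_0)},
\end{align*}
where $c$ depends only on $N,n,H$. Fix $\beta$, and then $t_0$, so that $\|G\|^2\det G\ge1+c'$ with a constant $c'>0$.

The body $\hat\K(s')$ contains both $\hat\K(s)$ and $G\hat\K(s)$. Thus $\Sigma(s')\succeq I$ and $\Sigma(s')\succeq(\det G)GG^\top$, so that $\det\Sigma(s')/\det\Sigma(s)\ge1+c'$. This ratio does not depend on the coordinates. The total increase of $\ln\det\Sigma$ on $[t_0,t]$ is at most $C\kappa(t)$. Hence there are at most $C\kappa(t)$ successive intervals, and (\ref{key}) follows.

For the remaining steps, let $\delta$ be small and put
\begin{align*}
I_\delta=[T-\delta,T-\delta^2],\qquad L=\ln(1/\delta),\qquad \kappa=\kappa(T-\delta^2).
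\end{align*}
By (\ref{small}), $\kappa=o(L^n)$. Call $X_d$ \emph{$R$-steady} on an interval if $X_d(s)\subset RX_d(t)$ for all $s\le t$ in it. All constants below are independent of $\delta$.

\emph{Step 3: $I_\delta$ splits into at most $C(1+\kappa/L)$ intervals on which $X_2$ is $C_0$-steady.} Choose distinct $\theta_1,\dots,\theta_D\in[1,H]$. Let $c_l$ be the Lagrange coefficients for which $g(0)=\sum c_lg(\theta_l)$ whenever $g$ is a polynomial of degree less than $D$. Set $C_0=2\sum|c_l|$.

The function $v(t)=\ln\mathrm{vol}\,\hat\K(t)$ is continuous and nondecreasing, and it increases by at most $C\kappa$ on $I_\delta$. For a small constant $\gamma<1/(4D)$, split $I_\delta$ into at most $C(1+\kappa/L)$ pieces on which both $v$ and $\int|\eta|$ increase by at most $\gamma L$.

Fix $s\le t$ in one piece. Let $\Phi_0(\tau)$ be the transition matrix of (\ref{lin}) from time $s$ with $J=0$, and put
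\begin{align*}
\K^0(\tau)=\Phi_0(\tau)^{-1}\K(\tau),\qquad Z=\Phi_0^{-1}\bar J\Phi_0 .
\end{align*}
If $\gamma$ is small enough, then
\begin{align}\label{eu}
\int_s^t\|Z\|\,d\tau\le C\delta e^{C\gamma L}\le\delta^{1/2}.
\end{align}
Since $\mathrm{tr}\,\bar J=0$, we also have $\mathrm{vol}\,\K^0(\tau)/\mathrm{vol}\,\K(s)=e^{v(\tau)-v(s)}\le\delta^{-\gamma}$.

Assume for the moment that
\begin{align}\label{boot}
\K(s)\subset2C_0\K^0(\tau)\qquad\text{for all }\tau\in[s,t].
\end{align}
By John's theorem, a convex body that contains $\K(s)$ and a point $z$ has volume at least $c\|z\|_s\mathrm{vol}\,\K(s)$. Hence $\K^0(\tau)\subset C\delta^{-\gamma}\K(s)$. The operator norm of $Z(\tau)$ relative to $\K^0(\tau)$ is $\|\bar J\|_\tau$, so (\ref{key}) gives
\begin{align}\label{nk}
\int_s^t\|Z\|_s\,d\tau\le C\delta^{-\gamma}\kappa .
\end{align}

Take the principal semiaxes of John's ellipsoid of $\K(s)$ as a basis, and put $a_{ij}=\int_s^t|Z_{ij}|\,d\tau$. By (\ref{nk}), $a_{ij}\le\delta^{-2\gamma}$. This basis is a diagonal rescaling of an orthonormal one, and such a rescaling does not change products of the $a_{ij}$ around cycles. By (\ref{eu}), the product around a cycle of length $m$ is thus at most $\delta^{m/2}$.

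Expand $G(\theta)=\Phi_0(t)^{-1}\Phi_{\theta\bar J}(t,s)$ in its Peano--Baker series $\sum_m\theta^mG_m$, where $G_0=I$. The absolute values of the entries of $G_m$ are bounded by the entries of $(a_{ij})^m$. Every walk on $D$ indices splits into cycles and a path of length less than $D$. Therefore
\begin{align*}
\|G_m\|_s\le CD^m\delta^{-2\gamma(D-1)}\delta^{(m-D+1)/2},\qquad m\ge D.
\end{align*}
Because $2\gamma(D-1)<1/2$, the sum $\sum_{m\ge D}H^m\|G_m\|_s$ tends to zero with $\delta$. Consequently, $\|I-\sum c_lG(\theta_l)\|_s\le1/2$. By (\ref{inv}), $G(\theta_l)\K(s)\subset\K^0(t)$, so
\begin{align*}
\K(s)\subset\tfrac12C_0\K^0(t)+\tfrac12\K(s),\qquad\text{and hence}\qquad \K(s)\subset C_0\K^0(t).
\end{align*}
This improves (\ref{boot}), so by continuity it holds for all $t\ge s$ in the piece. As $\Phi_0$ changes only $y^1$, we obtain $X_2(s)\subset C_0X_2(t)$.

\emph{Step 4: let $2\le d<n$. If $X_d$ is $\delta^{-1/2}$-steady on a subinterval of $I_\delta$, then $X_{d+1}$ is $C_1$-steady on it.} Fix $s\le t$ in the subinterval and a point $y_*\in\K(s)$. Call the coordinates after $d$ the \emph{tail}. Let $w_*$ be the tail of $y_*$, let $Q$ be the tail block of $\bar J$, and let $\K_>(t)$ be the projection of $\K(t)$ on the tail.

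For $\theta,\vartheta\in[1,H]$, form $J\in\mathcal J$ from $\bar J$ by multiplying the entry $(d+1,d)$ by $\theta$ and the block $Q$ by $\vartheta$. Put $w(\tau)=e^{\vartheta Q(\tau-s)}w_*$. Let $\tilde y$ start from $y_*$ and solve (\ref{lin}) with one modification: in the equation for $y^d$, replace $y^{d+1}$ by $w^{d+1}$.

The first $d$ coordinates of $\tilde y$ do not depend on $\theta$. Its tail is $w+\theta z$, where $z$ does not depend on $\theta$ and
\begin{align*}
z^{d+1}(\tau)=\int_s^\tau\phi(\tau-\tau')\tilde y^d(\tau')\,d\tau'
\end{align*}
with a scalar kernel $|\phi|\le2$. Let $\mu=\max_{s\le\tau\le t}\|\tilde y(\tau)\|_\tau$. Steadiness of $X_d$ gives $z^{d+1}(\tau)\in2\mu\delta^{1/2}X_d(\tau)$. Since $\e_d\otimes X_d(\tau)=E_{dd}\K(\tau)$, it follows that
\begin{align*}
\|\e_d\otimes z^{d+1}(\tau)\|_\tau\le2\mu\delta^{1/2}\|E_{dd}\|_\tau .
\end{align*}
Now $\tilde y$ solves the unmodified equation (\ref{lin}) with the forcing term $-\sigma_{d,d+1}\theta\,\e_d\otimes z^{d+1}$. Variation of constants, (\ref{inv}) and (\ref{key}) yield $\mu\le1+C\mu\delta^{1/2}\kappa$. Thus $\mu\le2$.

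So $w(t)+\theta z(t)\in2\K_>(t)$ for both $\theta=1$ and $\theta=H$. Eliminating $z(t)$, we get
\begin{align}\label{tail}
e^{\vartheta Q(t-s)}w_*\in C\K_>(t)\qquad\text{for all }\vartheta\in[1,H].
\end{align}
Fix a positive integer $m_0$ with $(m_0+n)/m_0\le H$, and let $B=e^{Q(t-s)/m_0}$, which is close to $I$. By the Cayley--Hamilton theorem, $B^{-m_0}=\sum_{l=0}^{n-1}b_lB^l$ with bounded $b_l$. Hence $w_*=\sum b_lB^{m_0+l}w_*$, and (\ref{tail}) gives $w_*\in C_1\K_>(t)$. Projecting on $y^{d+1}$ proves the claim.

\emph{Step 5: counting.} Let $R=\max(C_0,C_1)$. Suppose that $I_\delta$ splits into $\nu_d$ intervals on which $X_d$ is $R$-steady. On a union of at most $L/(2\ln R)$ consecutive ones, $X_d$ is $\delta^{-1/2}$-steady. By Step 4, we may take $\nu_{d+1}\le1+C\nu_d/L$. Starting from Step 3, we reach
\begin{align*}
\nu_n\le C(1+\kappa/L^{n-1})=o(L).
\end{align*}
Therefore $X_n(T-\delta)\subset\delta^{-1/2}X_n(T-\delta^2)$ for all small $\delta$.

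Iterate this along $\delta_{m+1}=\delta_m^2$. Since $\prod_{l<m}\delta_l=\delta_m/\delta_0$, the set $X_n(T-\delta_m)$ contains a vector of length at least $c\delta_m^{1/2}$. This contradicts (\ref{rad}).
\end{IEEEproof}

\begin{remark}
For the scalar model in \cite[Lemma 2]{XL}, the integral may diverge arbitrarily slowly. Theorem \ref{t3} shows that one uncoupled coordinate already changes this. For chain nodes, it excludes every schedule with $|\eta(t)|=o\big((T-t)^{-1}\ln^{n-1}\frac1{T-t}\big)$ from serving the whole class.
\end{remark}

\subsection{PT synchronization with pinning control}
Let the target solve $\dot x_0=f(t,x_0)$. For $d\in S$, replace the input in (\ref{net}) by
\begin{align}\label{pin}
u_i^d=\eta_i^d(t)\Big(\sum_{j=1}^NM_{ij}^{[d]}x_j^d-\pi_i(x_i^d-x_0^d)\Big),
\end{align}
where $\pi_1=1$ and $\pi_i=0$ otherwise. PT synchronization now means that $x_i-x_0\to0$ as $t\to T^-$, and we allow $N=1$.

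\begin{theorem}\label{t4}
(i) Let $N\ge2$ and let all $\mathscr G^d$ be strongly connected. Under (\ref{pin}), all classes $\mathcal F(\sigma,H)$ are PT synchronizable if and only if $S$ is zero forcing.

(ii) For $N=1$ and chain nodes, $\mathcal F(\sigma,H)$ is PT synchronizable if and only if $\sigma_{12}\sigma_{21}=-1$.

When these conditions hold, (\ref{up}) and (\ref{dec}) can be achieved. For chain nodes, every schedule that serves the whole class satisfies (\ref{low}).
\end{theorem}
\begin{IEEEproof}
Add the target as a node $r=0$ with no incoming arcs and with the arc $0\to1$. This gives a network (\ref{net}) with root $0$. Condition (N2) holds in case (i) and fails in case (ii). Apply Theorems \ref{t1}--\ref{t3}.
\end{IEEEproof}

\begin{remark}
The schedules are computed in advance from the coupling matrices and need a common clock. They produce large transients, and no robustness to noise or node mismatch is claimed; see \cite{Ald} for such limitations of PT gains. Our nodes are globally Lipschitz, which is stronger than the one-sided condition in \cite{XL}. Also, Theorem \ref{t1} concerns all dynamics with a given interaction graph. A particular $f$ may need fewer coupled coordinates.
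\end{remark}

\section{Examples}\label{ex}
First, the cycle (\ref{cyc}) can be computed exactly for $f(x)=(-ax^2,bx^1)^\top$, where superscripts denote coordinates and the constants satisfy only $\omega^2=ab\in[1,4]$. Erase $y^1$, pause for $\delta$, multiply $y^1$ by $1/(4\delta^2)$, pause for $\delta$, and erase $y^1$ again. The uncoupled error $y^2$ is multiplied by
\begin{align*}
\cos^2(\omega\delta)-\frac{\sin^2(\omega\delta)}{4\delta^2}=1-\frac{ab}4+O(\delta^2).
\end{align*}
The leading term lies in $[0,3/4]$, however short the cycle is.

Next, consider Chua's circuit
\begin{align*}
f(x)=\big(\alpha(x^2-h(x^1)),\ x^1-x^2+x^3,\ -\beta x^2\big)^\top,
\end{align*}
with $\alpha,\beta>0$ and $h$ globally Lipschitz. Its interaction graph is the firm path $1-2-3$, with $\sigma_{12}\sigma_{21}=1$ and $\sigma_{23}\sigma_{32}=-1$. By Theorem \ref{t2}, coupling $x^3$ alone gives PT synchronization on every digraph with a root. Coupling $x^1$ alone succeeds on a directed ring of three circuits, but fails for two circuits under every schedule. In the successful cases, the least order of the gain integral for the class containing the circuit is $\ln^3\frac1{T-t}$.

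Finally, let each node be a rectangular lattice of scalar cells with firm nearest-neighbor interactions. One boundary column is zero forcing. Under Assumption \ref{a1}, coupling this column synchronizes the entire lattices in prescribed time, whatever the number of columns.

\section{Conclusion}\label{con}
PT synchronization by linear memoryless coupling does not require every coordinate to be coupled. For globally Lipschitz nodes, node-dependent strengths of either sign, and digraphs satisfying Assumption \ref{a1}, the exact structural requirement is zero forcing. For uncertain time-varying chain nodes, divergence of the gain integral is replaced by the sharp order $\ln^n\frac1{T-t}$. It remains open to find the sharp order when several coordinates are coupled, and the exact criterion for directed interaction graphs or for one strength shared by all nodes.

\end{document}
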